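# Enumerating all the extreme points of the intersection of two bisubmodular polyhedra in incremental polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the extreme points of the intersection of two bisubmodular polyhedra, given by evaluation oracles, can be enumerated in incremental polynomial time. This covers polymatroid intersection and bounded submodular and bidirected flow polytopes, with no assumption of integrality or nondegeneracy. The number two is best possible: unless P = NP, there is no output-polynomial algorithm for the intersection of three base polyhedra. For two bisubmodular polyhedra, the same hardness holds for listing the neighbours of one extreme point. Our algorithm gets around this by charging the failures of a local path search to distant extreme points.

**Keywords:** vertex enumeration, bisubmodular functions, polymatroid intersection, skew-symmetric graphs, incremental polynomial time

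## 1. Introduction

***Motivation***: Matsui, Naitoh and Zhan [15] enumerate the vertex set $V$ of a bisubmodular polyhedron in $\mathbb R^n$ in $O(n^4|V|)$ time. Their reverse search works because there are only $O(n^2)$ edge directions, and those at a vertex can be read from a signed poset.

Flows, fractional matchings and common bases need two such constraint systems at once. An intersection of two bisubmodular polyhedra can have exponentially many facets, exponentially many edge directions and highly degenerate vertices. We determine how many polyhedra can be intersected before efficient enumeration is lost.

***Related work***: Three lines of research are close to ours.

- Output-polynomial algorithms are known for simple polytopes [3], network polyhedra [17], totally unimodular covering polyhedra [5], and polytopes with a given list of possible edge directions [6]. They are also known for 0/1-polytopes [4, 7, 16], which include matroid intersection polytopes. None of these classes contains polymatroid intersection, for which we know of no earlier output-polynomial algorithm.
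- Adjacency has been characterized for polymatroids [19], bisubmodular polyhedra [1] and matroid intersection [8, 13]. Our network joins two of the exchange structures of [1], in the skew-symmetric form of [11]. Our rigid paths are modelled on the shortcut-free paths of matroid intersection.
- Vertex enumeration is hard for unbounded polyhedra [14], and for intersections of two polytopes given by their vertices [18].

An algorithm is *output-polynomial* if its total time is polynomial in the input and output sizes. It is *incremental polynomial* if the time until it gives output number $k+1$, or stops after $k$ outputs, is polynomial in $k$ and the input size.

***The main contribution***: We enumerate the vertices of the intersection of two bisubmodular polyhedra in incremental polynomial time (Theorem 3.4). Unless P = NP, the problem is not output-polynomial for three base polyhedra. Nor, for two bisubmodular polyhedra, can the neighbours of a vertex be listed in time polynomial in $n$ and their number (Theorem 4.1).

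The key is a counting statement (Proposition 3.3). Every edge direction at a vertex is a sum of boundedly many vectors of *admissible paths*, which are easy to generate. Most admissible paths may lead to no edge. Nevertheless, each can be reconstructed from a bounded number of vertices and $O(\log n+\log|V|)$ bits.

***Possible applications***: The theorem applies to the intersection of two polymatroids or base polyhedra. It also applies to submodular flows, bidirected flows and fractional $b$-matchings with finite capacities (Corollary 3.5). Any concave function can therefore be minimized over these polytopes in time polynomial in the input size and the number of vertices.

***Outline***: Section 2 introduces the exchange network and its paths. Section 3 gives the counting statement and the algorithm, and Section 4 the hardness results. Section 5 concludes. A covering lemma is proved in the Appendix.

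## 2. Definitions and preliminaries

### 2.1. Bisubmodular polyhedra and their edges

Let $N=\{1,\dots,n\}$, let $\chi_i$ be the $i$th unit vector, and put $\chi_{-i}=-\chi_i$. A real function $f$ on pairs of disjoint subsets of $N$, with $f(\emptyset,\emptyset)=0$, is *bisubmodular* if

$$f(X,Y)+f(X',Y')\ge f(X\cap X',Y\cap Y')+f\big((X\cup X')\setminus(Y\cup Y'),\,(Y\cup Y')\setminus(X\cup X')\big).$$

Its polyhedron is $\mathrm P_*(f)=\{x\mid x(X)-x(Y)\le f(X,Y)\text{ for all }(X,Y)\}$. We use the following known characterization [1, 2, 9].

**(E)** The bisubmodular polyhedra are exactly the nonempty polytopes whose edges are parallel to vectors $\chi_i$ or $\chi_i\pm\chi_j$. The value $f(X,Y)$ is the maximum of $x(X)-x(Y)$ over the polytope. Base polyhedra are those with all edges parallel to vectors $\chi_i-\chi_j$.

Throughout, $P=\mathrm P_*(f_1)\cap\mathrm P_*(f_2)$, and $V$ is its vertex set. The functions are given by oracles returning rationals of at most $\beta$ bits. The greedy algorithm [9] and the equivalence of optimization and separation [12] allow linear optimization and line search over $\mathrm P_*(f_k)$ and $P$ in time polynomial in $n$ and $\beta$.

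### 2.2. The exchange network of an extreme point

Fix $x\in V$. Put $Q=\mathrm P_*(f_1)\times(-\mathrm P_*(f_2))$, so that $y\in P$ if and only if $(y,-y)\in Q$. Let $\mathcal C$ be the tangent cone of $Q$ at $(x,-x)$.

The *nodes* are the pairs $(k,i)$ with *side* $k\in\{1,2\}$ and $i\in\pm N$. Put $e_{(1,i)}=(\chi_i,0)$ and $e_{(2,i)}=(0,\chi_i)$. The digraph $G_x$ has two kinds of *steps*.

- An *arc* is a pair $(u,v)$ of distinct nodes on one side with $e_v-e_u\in\mathcal C$. By (E), these vectors generate $\mathcal C$.
- For $i\in\pm N$, the *link* $((1,i),(2,i))$ has vector $\chi_i$, and its *reverse* is a link with vector $-\chi_i$. Thus four links belong to each *element* of $N$.

The *mirror* of $v=(k,i)$ is $\bar v=(k,-i)$, and the mirror of a step $(u,v)$ is the step $(\bar v,\bar u)$. Mirrors of sets and walks are defined accordingly. Paths and cycles repeat no node.

The *vector* $\partial R$ of a walk $R$ is the sum of the vectors of its links, so $\partial\bar R=\partial R$. For a link $\tau$ and $z\in\mathbb R^N$, write $z[\tau]=\langle z,\partial\tau\rangle$. If $R$ goes from $s$ to $t$, then

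$$\sum_{\text{arcs }(u,v)\text{ of }R}(e_v-e_u)=e_t-e_s+(\partial R,-\partial R).\tag{1}$$

More generally, a *network* $G$ on these nodes has any mirror-closed set of arcs within the sides, and all four links of some of the elements. Let $K(G)$ be the cone generated by the vectors of closed walks. Then

$$K(G)=\{z\text{ supported on these elements}\mid (z,-z)\in\operatorname{cone}(e_v-e_u:(u,v)\text{ an arc})\}.\tag{2}$$

One inclusion follows from (1). For the other, take the arc weights representing $(z,-z)$, put weight $z[\tau]$ on one link $\tau$ with $z[\tau]>0$ for each element of the support, and average with the mirror weights. This gives a mirror-symmetric circulation with vector $z$ that never uses both a link and its reverse. In particular, $K:=K(G_x)$ is the tangent cone of $P$ at $x$.

A *potential* of $G$ is a function $p$ on the nodes with $p(\bar v)=-p(v)$ and $p(u)\le p(v)$ for every arc $(u,v)$. This arc has *cost* $p(v)-p(u)$, and links have cost zero. Steps and walks of cost zero are *tight*. A step is tight for a sum of potentials exactly when it is tight for each.

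By (1), the cost of a closed walk is a linear function of its vector. The vectors of the tight closed walks therefore generate a face of $K(G)$. By (2), every face arises in this way. For $G=G_x$, the potential exposes a face $Q(p)$ of $Q$ and a face $F(p)\ni x$ of $P$. The tangent cone of $F(p)$ at $x$ is generated by the tight closed walks.

A set of nodes, path or cycle is *regular* if it contains no pair $v,\bar v$. A regular path uses each element at most once.

**Lemma 2.1.** *Let $p$ be a potential of $G_x$, and let $S_1,\dots,S_m$ be disjoint node sets with regular union. Suppose that every tight step with exactly one end in some $S_j$ is a link whose coordinate is constant on $F(p)$. Then $F(p)$ is a Cartesian product, with one factor for each $S_j$, on the elements having a link inside $S_j$, and one factor on the remaining elements.*

(Proof) Group the $2n$ coordinates according to the sets $S_j\cup\bar S_j$ and the remainder. The direction space of $Q(p)$ is spanned by the tight arcs, so it is a direct sum over the groups. Its $j$th summand is orthogonal to $\sum_{v\in S_j}e_v$ and hence contains no unit vector. By (E), every edge of $Q(p)$ is then parallel to a single summand.

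Consequently, a vertex maximizing a linear function also maximizes its part on each group. So $Q(p)$ is a product. The equations defining the points $(y,-y)$ couple different groups only through coordinates that are constant on $F(p)$. □

### 2.3. Rigid paths, segments and ladders

Let $W$ be a regular path of a network $G$ from $s$ to $t$, and let $W[u,v]$ denote a subpath. Let $G^W$ be $G$ with the reverses of the arcs of $W$ and $\bar W$ added. Its potentials are the potentials of $G$ for which $W$ is tight.

We call $W$ *rigid* if $K(G^W)$ is pointed. Equivalently, $G^W$ has a *rigid potential*: one for which every tight closed walk has vector zero. A link $\tau$ is *usable* if $z[\tau]>0$ for some $z\in K(G)$.

A path of $G_x$ is *admissible* if it is regular and rigid, lies on a closed walk, has only usable links, and has no two consecutive arcs. Subpaths inherit these properties.

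An *ear* of $W$ is a path or cycle of $G$ with its ends, and no other node, in $W\cup\bar W$. The links of the elements used by $W$ do not count as ears, so no ear uses such an element. An ear from $u\in W$ to $v\in W$ *spans* the links of $W[v,u]$ if $v$ precedes $u$. It *skips* the links of $W[u,v]$ if $u$ precedes $v$.

A potential of $G^W$ is *one-way* if every tight ear starting in $W$ ends in $W$ and skips no link. We use two kinds of *pieces* to cover a rigid path.

- A *segment* is a subpath that lies on a closed walk of $G$ whose vector belongs to a face of $K(G)$ of dimension at most one. It covers its links. A single link is a segment.
- A *ladder* on $W$ is a sequence of cycles $C_1,\dots,C_m$, where $C_j$ consists of a subpath $W_j$ containing a link, followed by an ear. The $W_j$ occur on $W$ in this order, with at least one link between consecutive ones. Moreover, for some one-way potential, the tight closed walks of $G^W$ generate exactly $\operatorname{cone}(\partial C_1,\dots,\partial C_m)$. The ladder covers the links of the $W_j$ and their mirrors.

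**Lemma 2.2.** *Let $q$ be one-way, and let $\omega_1,\dots,\omega_{m-1}$ be links of $W$, in order, that no tight ear spans. The $m$ paths left by deleting them lie in disjoint sets $S_1,\dots,S_m$, called* slabs, *with regular union. Moreover, there is a potential $q'$ of $G^W$ with the same tight closed walks as $q$, such that every $q'$-tight step with exactly one end in a slab is some $\omega_j$ or its reverse.*

(Proof) Let $T_j$ be the set reachable from the $j$th path by tight steps of $G^W$ other than the reverses of the $\omega$'s. Then $T_1\supset\dots\supset T_m$, and $T_j$ meets $W\cup\bar W$ exactly in paths $j,\dots,m$. If $v,\bar v\in T_1$, a tight walk would lead from $W$ through $v$ to $\bar W$. Hence $T_1$ is regular.

The only tight step leaving $T_j$ is the reverse of $\omega_{j-1}$, and none leaves $T_1$. A tight cycle entering $T_j$ by an arc would therefore contain an ear skipping $\omega_{j-1}$, which is impossible. Take $S_j=T_j\setminus T_{j+1}$, with $T_{m+1}=\emptyset$, and $q'=q+\varepsilon\sum_j(\mathbf 1_{T_j}-\mathbf 1_{\bar T_j})$ for small $\varepsilon>0$. □

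It follows that a tight cycle with nonzero vector lies in a slab, in a mirror slab, or outside all of these. In particular, the cycles of a ladder are regular and use disjoint sets of elements. Their cone is simplicial, so every subsequence of a ladder is a ladder.

## 3. An incremental polynomial enumeration algorithm

We first express the edges at $x$ through admissible paths.

**Lemma 3.1.** *Every extreme ray of $K$ is generated by a sum of at most 25 vectors of admissible paths.*

(Proof) Let $r$ be the primitive integer vector on the ray. Take a symmetric circulation with vector $r$ that uses no link together with its reverse, and has minimal support. By extremality and minimality, every closed walk in the support has a positive multiple of $r$ as its vector. All links in the support are usable.

Follow the support until a node or its mirror repeats. We obtain a regular cycle, or a path from some $v$ to $\bar v$ that is regular without its last step. In the second case, start again at $\bar v$. We obtain a regular cycle, or a path from $\bar v$ through some $w$ to $\bar w$, again regular without its last step. The mirror of its part from $\bar v$ to $w$ returns from $\bar w$ to $v$.

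In every case we get a closed walk $Z$ made of at most three regular paths and two further steps. Hence $\partial Z=\lambda r$ with $1\le\lambda\le5$.

Choose a potential exposing the face $\{0\}$ of $K$, scaled so that $r$ has cost 1. Deleting at most ten more steps splits the three paths into at most 13 paths, each of cost less than $1/2$. Arcs of $G_x$ are transitive, so we may merge consecutive arcs in these paths. A deleted link is itself admissible. It remains to show that each of the resulting paths $W$ is rigid.

Otherwise, some cycles $Y_k$ of $G_x^W$ have nonzero vectors with a vanishing positive combination. Adding $Z$ and $\bar Z$ cancels the reversed arcs of $Y_k$, so $\partial Y_k+2\lambda r\in K$. Extremality gives $\partial Y_k=\mu_kr$ with nonzero integers $\mu_k$. Here $\mu_k$ is the cost of $Y_k$, with reversed arcs counted negatively. It is at least minus twice the cost of $W$, so it exceeds $-1$. Thus every $\mu_k$ is positive, a contradiction. □

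The next lemma concerns arbitrary networks, because we shall apply it twice.

**Lemma 3.2.** *Let $W$ be a rigid path of a network $G$ that lies on a closed walk of $G$. Its usable links can be covered by $O(1)$ pieces, each a segment of $W$ or a ladder on a subpath of $W$ or $\bar W$. The constant is absolute, and the pieces can be found in polynomial time.*

(Proof) See the Appendix. □

The *triple* of a path $W$ from $s$ to $t$ is $(s,t,\partial W)$. A *cube* is a face of $P$ containing $x$ that is a product of line segments.

**Proposition 3.3.** *To each admissible path of $G_x$ one can assign, in polynomial time, a code that determines its triple. The code consists of $O(1)$ nodes, $O(1)$ vertices of $P$, and $O(1+m)$ bits. Here $m$ is the largest dimension of $O(1)$ cubes, each specified by one of these vertices. In particular, there are at most $(2n|V|)^{O(1)}$ triples of admissible paths.*

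(Proof) Record the ends of the path and apply Lemma 3.2. It suffices to encode the vector of each segment and the vectors $\partial W_i$ of each ladder.

**Claim 1.** *Let $F\ni x$ be a face of $P$. Add to $G_x$ the reversed arcs of some closed walks whose vectors are parallel to $F$. Suppose that a path $R$ of $G_x$ lies on a closed walk of the new network whose vector is parallel to $F$. Then $F$ and the ends of $R$ determine $\partial R$ modulo the direction space of $F$.*

Let $p$ expose the smallest face $Q_F$ of $Q$ containing $\{(y,-y)\mid y\in F\}$. Closed walks with vectors parallel to $F$ have cost zero. So $p$ is a potential of the new network, and $R$ is tight.

If $R'$ is another tight path with the same ends and $z=\partial R-\partial R'$, then $(z,-z)$ is parallel to $Q_F$ by (1). For $y$ in the relative interior of $F$, the point $(y,-y)$ is in the relative interior of $Q_F$. Thus $y\pm\varepsilon z\in P$, and $z$ is parallel to $F$. This proves Claim 1.

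For a segment, $F$ is $\{x\}$ or an edge at $x$, and one vertex specifies it. A line contains at most three vectors of $\{0,\pm1\}^N$. So the segment's vector is determined by its ends, this vertex and two bits.

Now consider a ladder $C_1,\dots,C_m$. Write $W$ for the subpath on which it lies, record its ends $s,t$, and put $r_i=\partial C_i$.

**Claim 2.** *The $r_i$ generate the tangent cone of an $m$-dimensional cube $F_0$. One vertex determines all the $r_i$, and $r_i$ determines the cyclic sequence of links of $C_i$ up to mirror image.*

Lemmas 2.2 and 2.1 give the cube. It is the smallest face containing $x$ and the opposite vertex.

Let $C'$ be a cycle of any ladder with $\partial C'=r_i$. It is tight for the potential $q'$ of our ladder. After taking its mirror if necessary, it lies in the slab of $C_i$ and has the same links. If their order differed, a link-free path in $C'$ would shortcut $C_i$. This would give a tight closed walk with nonzero vector supported on a proper subset of the support of $r_i$. The cone of the ladder contains no such vector. This proves Claim 2.

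A *junction* of $C_i$ is a pair of cyclically consecutive links. It remains to identify the junctions at which $W$ enters and leaves $C_i$. Naming them directly could cost $m\log n$ bits, which is too many.

If the ear of $C_i$ has no link, then $\partial W_i=r_i$. After splitting the ladder into two, we may therefore assume that every ear has a link. The *exit* of $C_i$ is $(\tau_i,\sigma_i)$, where $\tau_i$ is the last link of $W_i$ and $\sigma_i$ is the first link of the ear.

**Claim 3.** *Given $F_0$ and $t$, a further $O(1)$ vertices, nodes and bits determine, for every $i$, a list of $O(1)$ junctions containing the exit of $C_i$.*

Let $L=\operatorname{span}(r_1,\dots,r_m)$. Form $G'$ from $G_x$ by adding the reversed arcs of all $C_i$ and $\bar C_i$, and deleting the links of the elements of all $\sigma_i$. By (1) and (2),

$$K(G')=\{z\in K+L\mid z[\sigma_i]=0\text{ for all }i\}\cong(K+L)/L.$$

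Likewise $K(G'^W)\cong(K(G_x^W)+L)/L$. This cone is pointed, because $L$ is spanned by a face. Also, $W$ lies on a closed walk of $G'$, since a deleted link can be replaced by going around its cycle. Lemma 3.2 therefore covers every $\tau_i$ that is usable in $G'$ by $O(1)$ pieces of $G'$.

Say that $z$ *changes* at a junction $(\alpha,\alpha')$ if $z[\alpha]\ne z[\alpha']$. The differences $z[\alpha]-z[\alpha']$ depend only on $z$ modulo $L$. There are three cases.

*(a) $\tau_i$ is covered by a segment $R$ of $G'$.* The corresponding face $F\supseteq F_0$ of $P$ has dimension at most $m+1$, so it is specified by $F_0$ and one vertex. By Claim 1, this vertex and the ends of $R$ confine the differences of $\partial R$, over all junctions, to a line. The differences lie in $\{0,\pm1\}$, so two bits determine them all. The vector $\partial R$ changes at most twice along each cycle, and it changes at $(\tau_i,\sigma_i)$.

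*(b) $\tau_i$ is covered by a ladder of $G'$.* Discard the cycles that cover no $\tau_h$, and split the rest by parity into two ladders. Let $Z_1,\dots,Z_k$ be one of them. Between consecutive $Z_j$ lies a cycle of the other ladder, which covers some $\tau_h$. The link following $\tau_h$ on $W$ also lies between them, and belongs to none of $C_1,\dots,C_m$. Apply Lemma 2.2 in $G'$ with these links, or their mirrors, as the $\omega_j$.

Each $C_h-\sigma_h$ is a tight path avoiding the elements of the $\omega_j$. Hence $C_h$ lies in a slab, in a mirror slab, or outside all of these. So Lemma 2.1 applies in $G_x$ to $F=F(q')$. Modulo $L$, the tangent cone of $F$ is $\operatorname{cone}(\partial Z_1,\dots,\partial Z_k)$.

Thus each slab factor of $F$ exceeds the corresponding part of $F_0$ by one dimension, and the remaining factor equals that of $F_0$. Choose a vertex $y$ of $F$ that lies outside $F_0$ in every slab factor. Then $F$ is the smallest face containing $F_0$ and $y$. Hence $y$ determines all the rays of the $\partial Z_j$ modulo $L$.

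Only the $Z_j$ in the slab of $C_i$ or $\bar C_i$ can change along $C_i$. Assume, by mirror symmetry, that $C_i$ lies in this slab. Cut $Z_j$ at its visits to $C_i$, and close each part by walking along $C_i$. Modulo $L$, this writes $\partial Z_j$ as a sum of vectors of $K+L$, each of which changes at most twice along $C_i$. By extremality, the same holds for $\partial Z_j$. If $Z_j$ covers $\tau_i$, one change is at $(\tau_i,\sigma_i)$.

*(c) $\tau_i$ is not usable in $G'$.* This means that $z[\tau_i]\le z[\sigma_i]$ for all $z\in K$. Let $D$ be the set of ends of the links of $C_i$. By Claim 2 there are two possibilities for $D$. Choose, by a fixed rule depending only on $(t,D)$, a path $R$ of $G_x$ from $t$ to $D$ with no earlier node in $D$. Such a path exists because $W$ lies on a closed walk.

Put $B=\{\text{head of }\tau_i,\ \text{tail of }\sigma_i\}$. We show that $R$ ends in $B$, or that its last node in $\bar D$ belongs to $\bar B$. Each node of $D$ identifies a junction, so this gives at most four candidates.

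Suppose neither holds. If $R$ meets $\bar D$, replace its part between its first and last nodes in $\bar D$ by a walk along $\bar C_i$. This part ends outside $\bar B$, so it uses $\bar\tau_i$ at least as often as $\bar\sigma_i$. From the end of $R$, follow $C_i$ to the head of $\tau_i$. This uses $\tau_i$ and not $\sigma_i$. Finally follow $W$ to $t$. The vector $z$ of this closed walk has $z[\tau_i]>z[\sigma_i]$, a contradiction. This proves Claim 3.

The proof of Claim 3 used only that the $C_i$ are regular cycles on disjoint elements, that they generate a face of $K(G_x^W)$, and that the $W_i$ are separated by links. These properties hold for the mirror cycles on $\bar W$, whose exits are the entries of the $C_i$. So $O(1)$ bits per cycle determine both ends of every $W_i$, and which part of the cycle between them is $W_i$. This gives $\partial W_i$.

The required vertices are found by linear programming and line search at $x$, factor by factor. The final count follows from $2^m\le|V|$. □

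We can now give the algorithm. It keeps the list $V'$ of vertices output so far. To *report* a vertex means to output it and add it to $V'$, unless it is already there.

---

**Algorithm 1: Enumerating all vertices of $\mathrm P_*(f_1)\cap\mathrm P_*(f_2)$**

---

**Input:** Oracles for $f_1$ and $f_2$.

**Output:** All vertices of $P$.

**Initialize:** Stop if $P=\emptyset$. Otherwise, compute a vertex and report it.

**Select:** Take an unprocessed $x\in V'$, and stop if there is none. Construct $G_x$.

**Path search:** Starting from the one-node paths, try all one-step extensions of the stored paths. Store one admissible path for each triple found, and call Procedure 1 on it.

**Traverse:** Form every sum of at most 25 vectors of stored paths. If it generates an extreme ray of $K(G_x)$, report the other end of that edge. Mark $x$ as processed and go to Select.

**Procedure 1:** Compute the code of the path and report its vertices. For each of its cubes, of dimension $m$, report vertices of the cube until $|V'|\ge2^m$.

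---

**Example 1.** Let $f_1=f_2$ define the zonotope $\sum_{ij\in E}[0,\chi_i+\chi_j]$ of a simple graph, and let $x=0$. Walks of $G_x$ follow walks of the graph, and every induced path gives an admissible path. There can be exponentially many of these, although $x$ has at most $|E|$ neighbours. The vertices that pay for the path search lie far from $x$.

**Theorem 3.4.** *Algorithm 1 enumerates all vertices of the intersection of two bisubmodular polyhedra in incremental polynomial time. Its total time is $(2n\beta(|V|+1))^{O(1)}$, including oracle calls.*

(Proof) Consider regular paths without consecutive arcs. The triple $(s,t,z)$ of such a path $W$ determines its nodes up to mirrors. It also determines the type of its last step, which is a link exactly when the element of $t$ lies in the support of $z$. So the triple determines which extensions remain in this class.

By (1), the arc cone of $G_x^W$ is $\mathcal C+\mathbb R\,(e_t-e_s+(z,-z))$. Thus admissibility also depends only on the triple. It is tested by linear programming and reachability. Prefixes of admissible paths are admissible, so Path search finds every admissible triple.

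By Lemma 3.1, Traverse finds every neighbour of $x$. The graph of $P$ is connected, so all vertices are reported.

Suppose that $k$ vertices have been output. Every completed call of Procedure 1 produced a code whose vertices lie in $V'$ and whose cubes satisfy $2^m\le k$. There are only $(2nk)^{O(1)}$ such codes at each of the at most $k$ selected vertices. Different triples have different codes. Hence the number of stored paths, and all work done so far, is polynomial in $n$, $\beta$ and $k$. □

**Corollary 3.5.** *Let every column of $M$ have the form $\pm\chi_i\pm\chi_j$, let $f$ be bisubmodular, and let $\ell\le u$ be rational vectors. The vertices of $\{\varphi\mid\ell\le\varphi\le u,\ M\varphi\in\mathrm P_*(f)\}$ can be enumerated in incremental polynomial time.*

(Proof) For each column $a=\epsilon\chi_i+\epsilon'\chi_j$, add two coordinates, *attached* to $i$ and $j$. Let $P_1$ consist of the points that vanish on $N$ and equal $(\epsilon\varphi_a,\epsilon'\varphi_a)$ on these pairs, with $\ell\le\varphi\le u$.

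Let $P_2$ be the Minkowski sum of $\mathrm P_*(f)$ and the segments $[-\mu,\mu](\chi_h-\chi_i)$, one for each $h$ attached to $i$. Here $\mu$ bounds all entries of $\ell$ and $u$ in absolute value. Both polytopes are bisubmodular by (E), and their support functions are easily evaluated. Their intersection is linearly isomorphic to the given polytope. □

## 4. Hardness of two related problems

The reduction below adapts the path-with-forbidden-pairs construction of [10].

**Theorem 4.1.** *Unless* P = NP, *neither of the following has an output-polynomial algorithm, even when the functions are computable in polynomial time:*

1. *listing the neighbours of a given vertex of the intersection of two bisubmodular polyhedra;*
2. *listing the vertices of the intersection of three base polyhedra.*

(Proof) Given a 3-CNF formula with $k$ clauses, construct a graph $H=(N,E)$. Its vertices are *joints*, which carry loops, and *ports*, which do not. Take joints $c_0,\dots,c_k$, ports $s,t$, and edges $sc_0$, $c_kt$.

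For each literal occurrence in clause $j$, add a path from $c_{j-1}$ to $c_j$ that alternates between joints and ports. Give it one port for each occurrence of the opposite literal, and one spare port. For each pair of opposite occurrences, join their two corresponding ports. These *conflict edges* form a matching and are the only edges between ports.

Let $K_0$ be generated by the vectors $\chi_u+\chi_v$ with $uv\in E$, loops included. By the fractional Hall theorem, $K_0$ consists of the $y\ge0$ with $y(I)\le y(\Gamma(I))$ for every independent set $I$ of ports, where $\Gamma(I)$ is its neighbourhood. Define $K_s$ and $K_t$ in the same way after adding a loop at $s$ and at $t$, respectively.

**Claim.** *$K_s\cap K_t\ne K_0$ if and only if the formula is satisfiable.*

Given a satisfying assignment, take an $s$–$t$ path through true literals, and let $y$ be the characteristic vector of its vertices. The path has a perfect matching after either end is deleted, so $y\in K_s\cap K_t$. Its ports are independent and outnumber its joints, so $y\notin K_0$.

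Conversely, let $y\in(K_s\cap K_t)\setminus K_0$, and take a minimal $I$ whose inequality is violated. The bipartite graph between $I$ and $\Gamma(I)$ is connected by minimality. Also $s,t\in I$, because $y\in K_s\cap K_t$.

On an $s$–$t$ path in this bipartite graph, each vertex of $\Gamma(I)$ is adjacent to two ports, so it is a joint. The path therefore uses no conflict edge, and all its ports are in $I$. It selects a literal of every clause, with no opposite pair. This proves the Claim.

For (1), take the zonotopes $\sum_{uv}[0,\chi_u+\chi_v]$ of the two graphs with the added loops. They are bisubmodular by (E). Their intersection has tangent cone $K_s\cap K_t$ at the vertex $0$. If the formula is unsatisfiable, this vertex has at most $|E|$ neighbours, all in $K_0$. Otherwise some neighbour lies outside $K_0$.

For (2), let $D_s=\sum[0,2](\chi_u,-\chi_v)$, summed over the ordered adjacent pairs of $H$ with the loop at $s$. Define $D_t$ likewise. Put $\Delta=\{y\ge0\mid y(N)=2\}$. For $y\in\Delta$, we have $(y,-y)\in D_s$ if and only if $y\in K_s$, and similarly for $t$. By (E), the following are base polyhedra:

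$$\begin{aligned}
B_1&=D_s\times D_t,\\
B_2&=\{(y,-y,y',-y')\mid y,y'\in[0,2]^N\},\\
B_3&=\{(y,-w,w,-y')\mid y,y'\in\Delta,\ w\in[0,2]^N\}.
\end{aligned}$$

Their intersection is isomorphic to $K_s\cap K_t\cap\Delta$. If the formula is unsatisfiable, it has at most $|E|$ vertices, all in $K_0$. Otherwise some vertex lies outside $K_0$.

In either case, run the supposed algorithm for the time allowed for $|E|$ outputs. The formula is unsatisfiable exactly when the algorithm stops and all its outputs lie in $K_0$. □

## 5. Concluding remarks

Assuming P ≠ NP, the intersection of $k$ bisubmodular polyhedra, or of $k$ base polyhedra, admits output-polynomial vertex enumeration exactly when $k\le2$. For one polyhedron, the edges at a vertex are found locally [15]. For two, the local problem is hard, and the search is paid for by vertices elsewhere.

Our exponent is a large absolute constant, and the algorithm stores its output. We leave open whether polynomial delay or polynomial space, both achieved for one polyhedron in [15], is possible for two.

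## Appendix A. The proof of Lemma 3.2

We first show how ladders arise.

**Lemma A.1.** *If $W$ is rigid and $q$ is one-way, the links spanned by tight ears are covered by two ladders on $W$.*

(Proof) Let $\Phi$ be the face of $K(G^W)$ generated by the tight closed walks. A tight cycle meeting $W$ avoids $\bar W$. Its vector is a sum of vectors of closed walks, each consisting of an ear and the way back along $W$. No tight ear skips a link, so $z[\tau]\ge0$ on $\Phi$ for every link $\tau$ of $W$.

If $\tau$ is spanned, some extreme ray of $\Phi$ has $z[\tau]>0$. By extremality, it is generated by a cycle of $G$ made of a subpath of $W$ and an ear spanning $\tau$.

Choose a minimal family of such cycles covering all spanned links, and order it along $W$. Each member covers a link that no other covers. So the odd-numbered members are separated by links $\omega_j$ lying in none of them. The same holds for the even-numbered members.

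For either class, add to $q$ a potential exposing $\{z\in\Phi\mid z[\omega_j]=0\text{ for all }j\}$. By Lemma 2.2, this face is a direct sum of cones with disjoint supports, and our extreme rays lie in different summands. They therefore generate a face. Adding a potential that exposes it gives a ladder. □

Call a set $U$ of links of $W$ a *gate set* if $W$ lies on a closed walk of $G$ using no reverse of a link in $U\cup\bar U$. This property passes to subpaths, with $U$ restricted, and to mirrors.

**Lemma A.2.** *If $W$ lies on a closed walk, its usable links form the union of two gate sets.*

(Proof) Suppose that no arc leaves a node set $S$. Flow conservation for $Z+\bar Z$, with $Z$ a closed walk, gives $\sum z[\alpha]\le0$ on $K(G)$, summed over the links $\alpha$ entering $S$. So for usable $\tau$, the links entering $S$ cannot form a nonempty subset of $\{\tau,\bar\tau\}$.

Say that distinct usable links $\tau,\tau'$ of $W$ *conflict* if some set left by no arc is entered by exactly the links $\tau$ and $\bar\tau'$. Such a set meets $W$ in the part after $\tau$, and meets $\bar W$ in the part after $\bar\tau'$. Passing to the complement of its mirror shows that conflict is symmetric.

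Suppose that a set $U$ of usable links is not a gate set. Let $S$ be the set reachable from $t$ without reversing a link of $U\cup\bar U$. Then $s\notin S$, and no arc or step of $W\cup\bar W$ leaves $S$. Some link enters $S$, since $W$ lies on a closed walk. All entering links are in $U\cup\bar U$, with at most one from each of $W$ and $\bar W$. Hence two links of $U$ conflict.

Finally, suppose that $\tau$ conflicts with an earlier link $\tau'$ and a later link $\tau''$. Intersect the set entered by $\tau',\bar\tau$ with the set entered by $\tau,\bar\tau''$. No arc leaves the intersection, and exactly $\tau,\bar\tau$ enter it. This is impossible. So the usable links that conflict with an earlier one form a gate set, as do the others. □

From now on, fix a gate set $U$ and call its members *gates*. Let $H$ be $G^W$ without the reverses of the links of $U\cup\bar U$.

We construct potentials from distances. Given a potential $p$ of $G^W$ and a node $w$, let $d$ be the distance from $w$ in $H$ under the $p$-costs. For finite $\rho$ with $0\le\rho\le d(\bar w)/2$, the *ball* of radius $\rho$ about $w$ is the function

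$$a(v)=b(v)-b(\bar v),\qquad b(v)=\max\{\rho-d(v),0\}.$$

Since $d(v)+d(\bar v)\ge d(\bar w)$, at most one of $b(v),b(\bar v)$ is positive. Every step $(u,v)$ of $H$ satisfies

$$a(u)-a(v)\le\operatorname{cost}_p(u,v).\tag{3}$$

Indeed, $b(u)-b(v)$ and $b(\bar v)-b(\bar u)$ are each at most this cost. If both are positive, their sum is at most $2\rho-d(u)-d(\bar v)$. This is also at most the cost, by the walk from $w$ through $(u,v)$ to $\bar w$.

So $q=p+a$ is a potential of $G^W$. The function $a$ is nondecreasing along $W$. It is constant across the arcs of $W$, and across every link whose element does not occur in $U$. If $U=\emptyset$, adding $a$ preserves the costs of closed walks.

For rigid $p$ we use two observations.

- **(R1)** A closed walk of $H$ containing a gate has nonzero vector, and hence positive $p$-cost.
- **(R2)** A $q$-tight ear from $u$ to $v$ has $p$-cost $a(u)-a(v)$. If both ends are in $W$ and it spans no link, this cost is zero. By rigidity, it then has vector zero and skips no link.

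**Lemma A.3.** *Let $p$ be a rigid potential of $G^W$. Suppose that $\bar W$ is not reachable from $W$, or that there is a tight ear $E$ from $\bar s$ to $s$. Then two ladders and five segments cover $U$.*

(Proof) In the second case, let $v$ be the last node of $W$ from which a tight path of $G$ leads to $s$. Then $W[s,v]$ is a segment. If $v\ne t$, the next step is an arc. Replace $W$ by the part after this arc, and extend $E$ along the deleted part and its mirror. No tight path now leads from $W$ to $\bar W$, since it could be continued to the old $s$. So we may assume this in both cases, and also that $U\neq\emptyset$.

Take the ball $a$ about $t$ of radius $\rho=\min\{d(s),d(\bar t)/2\}$, and put $q=p+a$. The function $b$ vanishes on $\bar W$, $E$ and $\bar E$, whose nodes are unreachable or reach $s$ at cost zero. Hence $a\ge0$ on $W$, $a(s)=0$, and $E$, if present, is $q$-tight.

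Let $R$ be a shortest path of $H$ from $t$ to $s$ if $d(s)=\rho$, and from $t$ to $\bar t$ otherwise. Equality holds in (3) along $R$. By (R1), $\rho>0$.

Put $q^\flat=q-\varepsilon\operatorname{sign}(a)$ for small $\varepsilon>0$. This is a potential of $G^W$. Call a $q$-tight ear *long* if the sign of $a$ differs at its ends. Long ears have $q^\flat$-cost $\varepsilon$ or $2\varepsilon$, and the other $q$-tight ears are exactly the $q^\flat$-tight ones.

An ear of the latter kind from $W$ to $\bar W$ would have $a=0$ at both ends, and hence $p$-cost zero. This has been excluded. Together with (R2), it follows that $q^\flat$ is one-way. By Lemma A.1, two ladders cover all gates except the set $U_0$ of those spanned by no $q^\flat$-tight ear.

**Claim.** *There is a $q$-tight closed walk $Z_0$ of $G$, of $q^\flat$-cost at most $2\varepsilon$, with $\partial Z_0[\tau]\ge1$ for all $\tau\in U_0$.*

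Let $J$ be the first long ear of $R$. It starts at a node $j\in W$ with $a(j)>0$. Before $J$, the path $R$ avoids $\bar W$ and reverses no gate. So every gate after $j$ is spanned by a $q^\flat$-tight ear, and $U_0$ lies before $j$.

If $J$ ends in $\bar W$, let $Z_0$ follow $W[s,j]$, then $J$, then $\bar W$ to $\bar s$, and finally $E$.

Otherwise $J$ ends at some $i\in W$ with $a(i)=0$, so $d(i)=\rho$. If $R$ ended at $\bar t$, its mirror would reach $\bar i$ at distance $\rho$. This gives $d(s)\le\rho$, contrary to the choice of $R$. So $R$ continues from $i$ to $s$ at cost zero. By (R1), no gate precedes $i$. Let $Z_0$ consist of $W[i,j]$ and $J$. This proves the Claim.

Write $\partial Z_0=\sum_k\lambda_k\partial Z_k$, where $\lambda_k>0$ and the $Z_k$ are cycles of $G$ generating extreme rays of $K(G)$. Costs are linear in the vector. So each $Z_k$ is $q$-tight, and if it has $n_k$ long ears, then $\sum_k\lambda_kn_k\le2$.

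After traversing a gate $\tau\in U_0$, such a cycle or its mirror can visit $W\cup\bar W$ only in the part of $W$ after $\tau$, until it takes a long ear. It must eventually take one in order to close up. Cut $Z_k$ and $\bar Z_k$ at their long ears into *runs*, each of weight $\lambda_k$. The runs that traverse a gate of $U_0$ have total weight at most 4. By the Claim, each gate of $U_0$ is traversed by runs of total weight at least 1.

Let $\tau,\tau'$ be the first and last gates of $U_0$ traversed by a run. Between them, the run stays in this interval of $W$, apart from its ears. No ear skips a link, so the run traverses every link of the interval. It does so only once, because it is part of a cycle. Hence it never passes a link backwards.

By (R2), the ears in this part of the run have vector zero. This part therefore has the same ends and vector as the subpath of $W$ from $\tau$ through $\tau'$. Substituting that subpath into the cycle shows that it is a segment.

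We have obtained a fractional cover of $U_0$ by intervals, of weight at most 4. Among any five gates of $U_0$, two thus share an interval. The left-to-right greedy choice covers $U_0$ by at most four intervals. □

**Proof of Lemma 3.2.** By Lemma A.2 it suffices to cover one gate set. Take a rigid potential $p$. We cut $W$ a bounded number of times, and treat each link at a cut as a segment.

*Step 1: Remove tight paths to the mirror.* Suppose that some node $u$ of $W$ has a tight path in $G$ to $\bar u$, and take the last such node. The path contains an ear of $W[s,u]$ from a node $i$ to a node $\bar j$. Both $i$ and $j$ are reached from $u$ by tight paths. Taking the mirror if necessary, assume that $i$ does not come after $j$.

Then $W[i,u]$ is a segment. The path $W[i,j]$, followed by the mirror ear, is a tight ear of $W[s,i]$ from $i$ to $\bar i$. So Lemma A.3 applies to the mirror of $W[s,i]$.

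Let $W_0$ be the part after $u$, or all of $W$ if there is no such $u$. No tight path leads from $W_0$ to $\bar W_0$. If either of these paths is unreachable from the other, Lemma A.3 finishes the proof. Assume otherwise.

*Step 2: Split the remaining path.* Let $H_0$ be the digraph $H$ for $W_0$. Put

$$\operatorname{out}(v)=\operatorname{dist}_{H_0}(v,\bar v),\qquad\operatorname{in}(v)=\operatorname{dist}_{H_0}(\bar v,v).$$

These are finite, since the closed walk of the gate set provides a replacement for each reversed gate. Along $W_0$, out is nondecreasing and in is nonincreasing.

Add to $p$ a ball of small radius $\delta>0$ about a node of $W_0$, taken in $G^{W_0}$ with no gates. The potential stays rigid. Walks from $W_0$ to $\bar W_0$ become cheaper by $2\delta$, and walks in the other direction become dearer by $2\delta$. We may therefore assume that no tight path joins them in either direction, and that $\operatorname{in}(v)\ne\operatorname{out}(v)$ throughout $W_0$.

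The nodes with $\operatorname{in}(v)<\operatorname{out}(v)$ form a terminal subpath of $W_0$. The mirrors of the other nodes form a subpath of the same kind in $\bar W_0$. By symmetry, it suffices to treat the first. Rename it $W$, with ends $s,t$ and digraph $H$. Call the part of $W_0$ before $s$ the *prefix*.

*Step 3: Cover an initial part by ladders.* In $H_0$, take the ball $a$ about $\bar s$ of radius $h=\operatorname{in}(s)/2$, and put $q=p+a$. The function $a$ has its minimum value $-h$ at $s$ and on the prefix. In particular, it is constant across prefix links, so (R2) holds for the ears of $W$.

Suppose that a $q$-tight ear leads from $W$ to $\bar W$. Its $p$-cost is at most $2h$. If it avoids the prefix and its mirror, it lies in $H_0$ and gives $\operatorname{out}(s)\le\operatorname{in}(s)$, a contradiction. Otherwise, after taking its mirror if necessary, it meets the prefix. From there $a$ cannot decrease, so the rest of the ear has $p$-cost zero. This contradicts Step 2. Thus $q$ is one-way for $W$.

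Take a shortest path of $H_0$ from $\bar s$ to $s$. Replace its part up to its last visit to the mirror prefix by a subpath of $\bar W_0$. Replace its part after the next visit to the prefix by a subpath of $W_0$. Omit a replacement if there is no such visit. The result is a walk of $H$ of $p$-cost at most $2h=a(\bar s)-a(s)$. By (3), it is $q$-tight.

This walk contains an ear from some $\bar k\in\bar W$ to some $k'\in W$. Both $k$ and $k'$ reach $s$ by $q$-tight walks of $H$. Let $l$ be the last node of $W$ with this property. Such a walk from $l$ to $s$ avoids $\bar W$, so every gate before $l$ is spanned by a $q$-tight ear. Lemma A.1 covers these gates.

*Step 4: Reduce the rest to Lemma A.3.* Assume $l\ne t$, and put $W'=W[l,t]$. Follow $\bar W$ from $\bar l$ to $\bar k$, then the ear of Step 3, then $W[k',l]$. This is a $q$-tight ear $E$ of $W'$ from $\bar l$ to $l$.

Let $l^+$ follow $l$ on $W$. The step $(l,l^+)$ is a gate, by the choice of $l$. Let $S$ be the set reachable from $l^+$ by $q$-tight paths of $H$. Since $q$ is one-way, $S$ is regular and avoids $\bar W$. It contains no node that reaches $l$ by a tight path of $H$. So $S\cap W=W[l^+,t]$, and $S$ avoids $E$ and $\bar E$. The only link entering $S$ is $(l,l^+)$.

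For small $\delta>0$, put $q'=q+\delta(\mathbf 1_S-\mathbf 1_{\bar S})$. The ear $E$ stays tight, and no tight arc enters $S$. Hence every $q'$-tight ear of $W'$ from $\bar W'$ to $W'$ ends at $l$. By symmetry, it starts at $\bar l$.

The potential $q'+\varepsilon p$ is rigid for $W'$. For small $\varepsilon>0$, a cheapest ear from $\bar W'$ to $W'$ is $q'$-tight, so it goes from $\bar l$ to $l$. Add the ball about $\bar l$ in $G^{W'}$, with no gates and with radius half the cost of this ear. The potential stays rigid, and the ear becomes tight. Lemma A.3 now covers the gates of $W'$.

We have used a bounded number of pieces. Each construction is a reachability or shortest-path computation, a linear program over the network, a Carathéodory decomposition, or the choice of a small rational. Potentials are modified only a bounded number of times in succession, so all numbers have polynomial size. □
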